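# Limits of entropy tensorization for the hard-core model under a least-eigenvalue condition

Claude

*Autonomous unpublished manuscript*

## Abstract

On graphs of maximum degree $\Delta$ and least eigenvalue at least $-\alpha$, the hard-core model at fugacity $(1-\delta)/(\alpha-1)$ is known to satisfy approximate tensorization of entropy (ATE) with constant $\exp(O_\delta(x))$, where $x=\Delta/(\alpha-1)$. For $\alpha\ge\sqrt\Delta$, we construct examples showing that this cannot be improved below order $x/\log x$. We prove a matching upper bound when $x\ge\log^{13}\Delta$ and the graph has at most $\exp(x/\log^5\Delta)$ vertices. Among $\Delta$-regular graphs in this size range with $\alpha=2\sqrt{\Delta-1}$, the worst constant is $(1-\delta+o(1))\sqrt\Delta/\log\Delta$. The examples obstruct entropy contraction, but not mixing: under the same fugacity condition, Glauber dynamics mixes in $O_\delta(n\log^6n)$ steps on $n$-vertex graphs of any degree.

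## 1 Introduction

The hard-core measure $\mu=\mu_{G,\lambda}$ gives an independent set $S$ of an $n$-vertex graph $G=(V,E)$ probability $\lambda^{|S|}/Z_G(\lambda)$. Fix $\delta\in(0,1)$. We study it under the condition

$$\max\deg G\le\Delta,\qquad A_G\succeq-\alpha I,\qquad \lambda(\alpha-1)\le1-\delta,\tag{1}$$

where $\alpha\ge\sqrt2$, and we set $x=\Delta/(\alpha-1)$. Random regular graphs have $\alpha=2\sqrt{\Delta-1}+o_n(1)$ [5], so (1) reaches far beyond tree uniqueness.

Chen, Chen, Chen, Yin and Zhang [2] proved that (1) gives a degree-free Poincaré inequality; see also [3]. The paper [1] obtained ATE with constant $\exp(O_\delta(x))$, and a mixing bound with the same prefactor. It asked whether a polynomial prefactor is possible. The log-Sobolev criterion of Miao and Yin [4, Theorem 1.4] also applies. For $\lambda\ge1/(2n)$ it yields an ATE constant $O_\delta(x+\log n)$ and mixing time $O_\delta(n(x+\log n)\log n)$.

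We show that nearly linear dependence on $x$ is necessary for ATE and unnecessary for mixing. As in [1], $C_{\rm AT}$ is the ATE constant, $\alpha_{\rm Ent}$ is the one-step entropy-contraction coefficient of Glauber dynamics, and $T_{\rm mix}$ is its worst-case mixing time at distance $1/4$.

**Theorem 1.1 (Lower bounds).** Let $\alpha\ge\sqrt\Delta$ and $\lambda=(1-\delta)/(\alpha-1)$, and let $x\to\infty$. The complete bipartite graph $K_{k,\Delta}$ with $k=\lfloor\alpha^2/\Delta\rfloor$ satisfies (1), and

$$C_{\rm AT}\ge\frac{(1-\delta-o(1))\,x}{\log\min\{x^2,\alpha\}},\qquad \alpha_{\rm Ent}=O_\delta\Big(\frac{\log x}{nx}\Big).$$

For $\alpha=2\sqrt{\Delta-1}$, the same holds for a connected $\Delta$-regular graph with at most $\Delta^5$ vertices.

Disjoint copies give examples with arbitrarily many vertices.

**Theorem 1.2 (Upper bound).** Assume (1), with $\Delta$ sufficiently large in terms of $\delta$. Put $L=\min\{\lambda\Delta,\lambda^{-1}\log^3\Delta\}$. If $L\ge\log^{12}\Delta+\log^4\Delta\,\log n$, then

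$$C_{\rm AT}\le\frac{L}{\log L-11\log\log\Delta}.$$

**Corollary 1.3 (The worst-case constant).** Let $\Delta\to\infty$, $\alpha\ge\sqrt\Delta$, $x\ge\log^{13}\Delta$ and $\lambda=(1-\delta)/(\alpha-1)$. Let $C^*$ be the largest ATE constant among graphs that satisfy (1) and have at most $\exp(x/\log^5\Delta)$ vertices. Then

$$C^*=\Theta_\delta(x/\log x).$$

If $\alpha=\Delta^{1/2+o(1)}$, then $C^*=(1-\delta+o(1))x/\log x$. For $\alpha=2\sqrt{\Delta-1}$, the maximum over $\Delta$-regular graphs in this class is $(1-\delta+o(1))\sqrt\Delta/\log\Delta$.

Theorem 1.2 does not cover fixed $\Delta$ with $n\to\infty$. The next theorem has no size restriction.

**Theorem 1.4 (Arbitrary-start mixing).** Under (1), with $n,\Delta\ge2$,

$$T_{\rm mix}=O_\delta\big(n\log n\,\log\Delta\,(\log n+\log^4\Delta)\big).$$

In particular, $T_{\rm mix}=O_\delta(n\log^6n)$ whatever the degrees.

In the examples, one occupied vertex keeps a large neighborhood empty and so stores entropy of order $x$. The upper bounds rest on a second use of $A_G+\alpha I\succeq0$: an empty region can make only a few such vertices available. Section 2 proves this, using the Kleitman–Winston container algorithm [6], together with a weighted form of the low-degree argument of [4]. Section 3 proves the theorems, and Section A removes an additive error.

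## 2 Entropy and heavy vertices

### 2.1 Notation and the spectral input

Write $\mathrm{Ent}f=\mu[f\log f]-\mu[f]\log\mu[f]$. Let $\mathrm{Ent}_v$ and $\mathrm{Var}_v$ denote entropy and variance conditional on all coordinates except $v$. Then $C_{\rm AT}$ is the least $C$ such that $\mathrm{Ent}f\le C\sum_v\mu[\mathrm{Ent}_vf]$ for all $f\ge0$. For the Glauber kernel $P$, $\alpha_{\rm Ent}$ is the largest $a$ such that $\mathrm{Ent}(Pf)\le(1-a)\mathrm{Ent}f$ for all $f\ge0$.

Condition (1) implies $\lambda\le3$ and $\alpha\lambda\le4$. Define

$$\mathcal E(g)=\sum_v\sum_{S\ni v}\mu(S)\big(g(S)-g(S-v)\big)^2=(1+\lambda)\sum_v\mu[\mathrm{Var}_vg].$$

The inequality $\mathrm{Var}_v\sqrt f\le\mathrm{Ent}_vf$ and convexity give

$$\mathcal E(\sqrt f)\le4\sum_v\mu[\mathrm{Ent}_vf]\le4n\big(\mathrm{Ent}f-\mathrm{Ent}(Pf)\big).\tag{2}$$

Implicit constants depend only on $\delta$. In this section we assume (1), that $\Delta$ is large, that $\lambda\ge1/(2\Delta)$, and, without loss of generality, that $\alpha\le\Delta$. Put

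$$d=\log\Delta,\qquad \ell=\log(n\Delta),\qquad \sigma_0=250\ell/\delta.$$

Below, $n$ need only bound the number of vertices. Thus every lemma also applies to induced subgraphs, with the same parameters.

Write $p_v=\mu(v\in S)$, $p(U)=\sum_{u\in U}p_u$, and $s_v=p(N(v))$. Let $\Pi_j$ be the $L^2(\mu)$ projection onto polynomials of degree at most $j$ in the occupation variables.

**Proposition 2.1 (Spectral input [2, 4]).** With activities in $(0,\theta\lambda]$, $\theta\le1$, on any induced subgraph,

$$\mathrm{Cov}\preceq C(\theta)\,\mathrm{diag}(p),\qquad C(\theta)=\frac1{1-(1-\delta)\theta}.$$

Moreover, for all $g$ and $j\ge0$,

$$\|g-\Pi_jg\|_2^2\le\frac{4}{\delta(j+1)}\,\mathcal E(g).\tag{3}$$

The first claim is [2, Theorem 1.14]. Given such a covariance bound under positive pinnings, and marginal ratios at most $\kappa$ with $\kappa\ge1$, [4, Lemma 3.2] states that

$$\sum_v\mu[\mathrm{Var}_vg]\ge\frac{j+1}{(1+\kappa)e^I}\|g-\Pi_jg\|_2^2,\qquad I=\int_0^1\frac{C(\theta)-1}{\theta}\,d\theta.$$

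Taking $\kappa=3$ and $e^I=1/\delta$ gives (3).

**Lemma 2.2 (Empty regions).** For every $U\subseteq V$,

$$\mu[e^{-|S\cap U|}]\le e^{-\delta p(U)/2},\qquad -\log\mu(S\cap U=\varnothing)\le d\,p(U)+\lambda|U|/\Delta.$$

*Proof.* Multiply the activities on $U$ by $\theta$, and let $m(\theta)$ be the resulting mean of $|S\cap U|$. Its variance is $\theta m'(\theta)$, which lies in $[0,m(\theta)/\delta]$. Hence

$$\theta^{1/\delta}p(U)\le m(\theta)\le\min\{p(U),\theta\lambda|U|\}.$$

Also $\log\mu[\theta^{|S\cap U|}]=-\int_\theta^1m(r)\,dr/r$. Take $\theta=1/e$ for the first claim. For the second, take $\theta=0$ and split the integral at $1/\Delta$. ∎

Call $u$ *light* if $s_u\le2d/\delta$. Let $N^\circ(T)$ be the set of light vertices having a neighbor in $T$. By Lemma 2.2, a vertex that is not light has $p_u\le e^{-\delta s_u/2}\le1/\Delta$. Thus

$$p(N^\circ(v))\ge s_v-1.\tag{4}$$

If $U$ consists of light vertices and $y_u=p_u\mathbf 1_{u\in U}$, then

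$$y^{\mathsf T}(A_G+\alpha I)y\le\sum_{u\in U}p_u(s_u+\alpha\lambda)\lesssim d\,p(U).\tag{5}$$

**Lemma 2.3 (Neighborhoods).** With $L$ as in Theorem 1.2, every vertex satisfies $\log Z_{G[N(v)]}\le L$ and $s_v\le2L/\delta$.

*Proof.* The bound $\log Z_{G[N(v)]}\le\lambda\Delta$ is immediate. Let $p'$ be the marginals of the model on $G[N(v)]$, let $U$ be its set of light vertices, and let $y=p'\mathbf 1_U$. Cauchy–Schwarz for the form $A_G+\alpha I$, together with (5), gives

$$p'(U)^2=\big(e_v^{\mathsf T}(A_G+\alpha I)y\big)^2\lesssim\alpha d\,p'(U).$$

So $p'(N(v))\lesssim\alpha d$, and Lemma 2.2 gives $\log Z_{G[N(v)]}\lesssim\alpha d^2\lesssim d^2/\lambda$. This proves the first claim. The second follows from $e^{-L}\le\mu(S\cap N(v)=\varnothing)\le e^{-\delta s_v/2}$. ∎

### 2.2 A weighted log-Sobolev inequality

Call the vertices of $B_\sigma=\{v:s_v>\sigma\}$ *heavy*, and set $V_\sigma(S)=\sum_{v\in S\cap B_\sigma}s_v$. The next proof follows [4, Section 3], but retains the dependence on $S$ in the bound for polynomials.

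**Theorem 2.4 (Weighted inequality).** If $\sigma\ge\sigma_0$ and $\nu=f\mu$ is a probability measure, then

$$\mathrm{Ent}f\lesssim d\sigma\,\mathcal E(\sqrt f)+d\,\nu[V_\sigma]+1.$$

*Proof.* For independent $T$, put $\pi_T=\mu(T\subseteq S)=\lambda^{|T|}\mu(S\cap N[T]=\varnothing)$. Lemma 2.2 gives

$$-\log\pi_T\le d\sum_{v\in T}(s_v+3).\tag{6}$$

Let $\varphi(S)=\sum_{T\subseteq S,\,|T|\le j}c_T$ have $\|\varphi\|_2=1$. Taking differences in the coordinates of $T$ gives

$$\sum_{U\supseteq T}c_U\pi_U=\sum_{T'\subseteq T}(-1)^{|T'|}\mu\big[\mathbf 1_{T\subseteq S}\,\varphi(S\setminus T')\big].$$

By Cauchy–Schwarz, the right side is at most $(1+\sqrt\lambda)^{|T|}\sqrt{\pi_T}$ in absolute value. So $a_T=|c_T|\sqrt{\pi_T}$ satisfies $a_T\le3^j+\sum_{U\supsetneq T}a_U$. Downward induction gives $a_T\le3^j(3n)^{j-|T|}$. Together with (6), for $j\ge1$,

$$|\varphi(S)|\le2(9n)^j\max_{T\subseteq S,\,|T|\le j}\pi_T^{-1/2}\le\exp\big(2d\sigma j+dV_\sigma(S)\big).\tag{7}$$

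The final bound is trivial for $j=0$.

Suppose that $h$ is supported on a set of measure at most $4^{-k}$, where $k\ge2$. Take $j=\lfloor k/(16d\sigma)\rfloor$ and $Q=\{dV_\sigma\le k/8\}$. By (7) and duality,

$$\|\Pi_j(h\mathbf 1_Q)\|_2\le e^{k/4}\|h\|_1\le e^{k/4}2^{-k}\|h\|_2\le\tfrac12\|h\|_2.$$

Also $\|h\mathbf 1_{Q^c}\|_2^2\le(8d/k)\mu[h^2V_\sigma]$. Hence (3) gives

$$k\|h\|_2^2\lesssim d\sigma\,\mathcal E(h)+d\,\mu[h^2V_\sigma].$$

Apply this to $h_k=\min\{(\sqrt f-2^k)_+,2^k\}$ and sum over $k\ge2$. The theorem follows from

$$\sum_k\mathcal E(h_k)\le\mathcal E(\sqrt f),\qquad \sum_kh_k^2\le f,\qquad f\log f\lesssim1+\sum_kk\,h_k^2.\qquad∎$$

### 2.3 Counting heavy particles

The following function measures the largest nearly empty region of a configuration:

$$H(S)=\max_{T\subseteq V}\Big\{\frac\delta2\,p(N^\circ(T))-|S\cap N^\circ(T)|-\ell|T|\Big\}\ge0.$$

Lemma 2.2 gives $\mu[e^H]\le\sum_Te^{-\ell|T|}\le e$. By the variational formula for entropy, every probability measure $\nu=f\mu$ satisfies

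$$\nu[H]\le\mathrm{Ent}f+1.\tag{8}$$

For $s\ge\sigma_0$, let

$$D_s(S)=\{v\in B_s:|S\cap N^\circ(v)|\le30\ell\}.$$

Both $H(S)$ and $D_s(S)$ depend only on the light vertices of $S$, and no vertex of $B_s$ is light.

**Lemma 2.5 (Containers).** Fix $S$ and $s\ge\sigma_0$. Put $\omega=C_0dH(S)/s^2$, for a suitable $C_0=C_0(\delta)$. Each independent $I\subseteq D_s(S)$ can be assigned a pair $(F,W)$ such that:

1. $I\subseteq F\cup W$, $|F|\le4d\omega$, and $\lambda|W|\le8\omega$;
2. deleting from $I$ a vertex of $W$ does not change $(F,W)$;
3. at most $\exp(6d^2\omega)$ pairs occur.

The assignment depends on $S$ only through its light vertices.

*Proof.* Write $D=D_s(S)$. Choose $T\subseteq D$ maximizing $p(N^\circ(T))-s|T|/2$. Put $m=p(N^\circ(T))$ and $y=p\mathbf 1_{N^\circ(T)}$. Then $m\ge s|T|/2$, so

$$H(S)\ge\delta m/2-31\ell|T|\ge\delta m/4.$$

By maximality, each $v\in D$ has $p(N^\circ(v)\setminus N^\circ(T))\le s/2$. With (4), this gives $(A_Gy)_v\ge s/3$.

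For $W\subseteq D$, let $\Delta_W$ be the maximum degree of $G[W]$. Cauchy–Schwarz and (5) give

$$(s|W|/3)^2\le\big(\mathbf 1_W^{\mathsf T}(A_G+\alpha I)y\big)^2\lesssim|W|(\Delta_W+\alpha)\,dm.$$

For a suitable $C_0$, therefore,

$$|W|\le\omega(\Delta_W+\alpha)\qquad\text{for every }W\subseteq D.\tag{9}$$

In particular, $|D|\le2\omega\Delta$.

Start from $F=\varnothing$ and $W=D$. While $|W|>2\omega\alpha$, choose the first vertex $v$ of maximum degree in $G[W]$, in a fixed ordering. If $v\in I$, add it to $F$ and delete $N[v]$ from $W$. Otherwise delete only $v$.

By (9), the chosen vertex has degree greater than $|W|/(2\omega)$. So the loop runs only if $\omega>1/2$, and each addition to $F$ multiplies $|W|$ by at most $e^{-1/(2\omega)}$. Thus either $F$ is empty or $|F|\le2\omega d+1\le4\omega d$. At termination, $\lambda|W|\le2\omega\alpha\lambda\le8\omega$. This proves item 1.

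Vertices of the final $W$ were never chosen, which proves item 2. Finally, $F$ determines the whole run, and the number of possible $F$ is at most $\Delta^{4d\omega}(1+1/\Delta)^{|D|}\le e^{6d^2\omega}$. ∎

For $K\ge1$, define the mass of particles with a large density ratio by

$$R_K^U(f)=\sum_{v\in U}\sum_{S\ni v}\mu(S)f(S)\,\mathbf 1\{f(S)>Kf(S-v)\},\qquad R_K=R_K^V.$$

**Lemma 2.6 (Heavy particles).** If $\sigma\ge\sigma_0$, $K\ge d$, and $\nu=f\mu$ is a probability measure, then

$$\nu\big[|S\cap B_\sigma|\big]\le R_K^{B_\sigma}(f)+O(dK/\sigma^2)\,(\mathrm{Ent}f+1).$$

*Proof.* Apply Lemma 2.5 to $I=S\cap B_\sigma\subseteq D_\sigma(S)$, obtaining $F(S)$ and $W(S)$. The sets $F(S)$ contribute at most $4d\,\nu[\omega]$.

Suppose that $v\in S\cap W(S)$ and $f(S)\le Kf(S-v)$. Then $\nu(S)\le K\lambda\,\nu(S-v)$, and $v\in W(S-v)$ by item 2. These pairs contribute at most $K\lambda\,\nu[|W|]\le8K\nu[\omega]$. All remaining pairs are counted by $R_K^{B_\sigma}(f)$. Now use (8). ∎

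## 3 The hard-core bounds

We begin with the test function for the lower bounds.

**Lemma 3.1 (Twins).** Suppose that $T$ is a set of $k$ vertices with the same neighborhood $U$, where $|U|\le\Delta$ and $k\lambda\le1/2$. Put $a=\mu(S\cap(T\cup U)=\varnothing)$. If $\lambda\to0$, $\lambda\Delta\to\infty$ and $a\to0$, then

$$C_{\rm AT}\ge\frac{(1-o(1))\log(1/a)}{\log\min\{\Delta/k,1/\lambda\}},\qquad n\alpha_{\rm Ent}\le\frac{(1+o(1))\log(\Delta/k)}{\log(1/a)}.$$

*Proof.* Let $\eta=k/(\Delta\log(\lambda\Delta))$, $q=\lambda/(1+\lambda)$ and $Q=\{S\cap T\ne\varnothing\}$. Set $f=1$ on $Q$ and $f=\eta^{1+|S\cap U|}$ elsewhere. Then

$$ak\lambda\le\mu(Q)=a\big((1+\lambda)^k-1\big)\le a,\qquad \mu[f\mathbf 1_{Q^c}]\le a\eta(1+\eta\lambda)^\Delta\le2a\eta.$$

Testing the variational formula with $\mathbf 1_Q\log(1/\mu(Q))$ gives

$$\mathrm{Ent}f\ge\mu(Q)\log(1/a)-\mu[f]\log2\ge ak\lambda\big(\log(1/a)-2\big).$$

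Only two kinds of insertion change $f$.

- Inserting the first vertex of $T$ changes it from $\eta$ to $1$. These pairs contribute at most $ak\lambda\log(1/\max\{\eta,q\})$ to $\sum_v\mu[\mathrm{Ent}_vf]$.
- Inserting a vertex of $U$ into $S\in Q^c$ multiplies it by $\eta$. Such a pair contributes at most $\mu(S)f(S)\log(1+\lambda)$. The total is at most $2a\eta\lambda\Delta=o(ak\lambda)$.

Since $\Delta/k\ge\lambda\Delta$, we have $\log(1/\eta)=(1+o(1))\log(\Delta/k)$. This proves the first bound. For the second, convexity and the same enumeration give

$$n\big(\mathrm{Ent}f-\mathrm{Ent}(Pf)\big)\le n\mu[(f-Pf)\log f]\le(ak\lambda+2a\eta\lambda\Delta)\log(1/\eta).\qquad∎$$

*Proof of Theorem 1.1.* The graph $K_{k,\Delta}$ has least eigenvalue $-\sqrt{k\Delta}\ge-\alpha$. Apply Lemma 3.1 to its side of size $k$, using $k\lambda\to0$, $\Delta/k=\Theta(x^2)$ and $a\le(1+\lambda)^{-\Delta}$.

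For the regular example, take two copies of the rooted tree of depth three whose internal vertices have degree $\Delta$. For each pair $w,w'$ of corresponding leaves, add $\Delta-1$ disjoint copies of $K_{\Delta+1}$. In each copy, delete an edge $bb'$ and add the edges $wb$ and $w'b'$. The resulting graph is connected and $\Delta$-regular, with at most $\Delta^5$ vertices.

Its adjacency matrix is that of two depth-four trees, plus that of disjoint cliques, minus that of a matching. Each tree has norm at most $2\sqrt\Delta\cos(\pi/6)$. So, for large $\Delta$,

$$\lambda_{\min}\ge-\sqrt{3\Delta}-2\ge-2\sqrt{\Delta-1}.$$

Condition on any configuration of the second depth-three tree, and on the first root being unoccupied. For a vertex $v$ of the first depth-four tree, let $\rho_v$ be its occupation odds after deleting the edge to its parent. A vertex $b$ has $\rho_b\le(1+\lambda)/(\Delta-1)$. At depths one to three, $\rho_v=\lambda\prod_u(1+\rho_u)^{-1}$, where $u$ ranges over the children. Since $\lambda=\Theta(\Delta^{-1/2})$, we obtain successively

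$$\rho_v\ge\lambda/3\ \ (\text{depth }3),\qquad \rho_v\le\Delta^{-2}\ \ (\text{depth }2),\qquad \rho_v\ge\lambda(1-1/\Delta)\ \ (\text{depth }1).$$

The branches at the root are conditionally independent. Its closed neighborhood is therefore empty with probability $a\le\exp(-(1-o(1))\lambda\Delta)$. Apply Lemma 3.1 with $k=1$. ∎

**Remark 3.2.** If a $\Delta$-regular graph has a vertex in no triangle, then one of its pinnings is the model on $K_{1,\Delta}$. So on random regular graphs at $\lambda=\Theta(\Delta^{-1/2})$, any ATE bound that is uniform over pinnings is at least $(2-o(1))\lambda\Delta/\log\Delta$. The bound of [1] is uniform in this sense.

*Proof of Theorem 1.2.* Set

$$\sigma=L/d^3,\qquad K=L/d^{10},\qquad J=\lceil d^2\rceil.$$

The hypothesis gives $\lambda\ge1/(2\Delta)$, $\sigma\ge d\ell\ge\sigma_0$ and $K\ge d^2$. The definition of $L$ gives $\lambda\le1/K$.

Let $\nu=f\mu$ be a probability measure. We reveal $S\sim\nu$ in stages, starting from $G_0=G$. At stage $j$, let $B^j$ be the set $B_\sigma$ of the hard-core measure $\mu_j$ on $G_j$. Reveal $T_j=S\cap B^j$, and put $G_{j+1}=G_j-B^j-N(T_j)$. Let $\nu_j=f_j\mu_j$ be the law of $S$ on $G_j$, conditional on the earlier stages. Define

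$$k_j=\mathbb E\,D_{\rm KL}(\nu_j\|\mu_j),\qquad m_j=\mathbb E|T_j|,\qquad m=\sum_{j<J}m_j.$$

The density $f_j$ is proportional to a restriction of $f$. So the expected Dirichlet form of $\sqrt{f_j}$ under $\mu_j$ is a sub-sum of $\mathcal E(\sqrt f)$. Each vertex belongs to at most one $B^j$ along a run, so also $\sum_j\mathbb E\,R_K^{B^j}(f_j)\le R_K(f)$. By the chain rule, $k_j$ is nonincreasing. Lemma 2.6 now gives

$$m\le R_K(f)+O(JdK/\sigma^2)(k_0+1)=R_K(f)+O\Big(\frac1{dL}\Big)(k_0+1).\tag{10}$$

Under $\mu_j$, the set $B^j$ is unoccupied with probability at least $1-ne^{-\delta\sigma/2}\ge1/2$. By Lemma 2.3, deleting one neighborhood decreases a partition function by a factor of at most $e^L$. Hence, for independent $T\subseteq B^j$,

$$\mu_j(S\cap B^j=T)\ge\tfrac12(\lambda e^{-L})^{|T|}.$$

The chain rule therefore gives $k_0-k_J\le(L+2d)m+J$.

Theorem 2.4 and Lemma 2.3 give $k_J\le k_j\lesssim d\sigma\mathcal E(\sqrt f)+dLm_j+1$ for each $j<J$. Averaging over $j$ yields

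$$k_J\lesssim(L/d^2)\,\mathcal E(\sqrt f)+(L/d)\,m+1.$$

Add the last two estimates, substitute (10), and absorb the term $O(k_0/d)$. By homogeneity, for every $f\ge0$,

$$\mathrm{Ent}f\le(1+O(1/d))\,L\,R_K(f)+O(L/d^2)\,\mathcal E(\sqrt f)+O(d^2)\,\mu[f].\tag{11}$$

Lemma A.1 removes the last term, at the price of replacing $K$ by $K/4$.

It remains to compare $R_{K/4}$ with local entropy. Let $a=f(S-v)$, $b=f(S)$, $q=\lambda/(1+\lambda)$ and $z=(1-q)a+qb$. Since $(1-q)a\log(a/z)\ge(1-q)(a-z)\ge-qb$, the pair $(S-v,S)$ contributes at least $\mu(S)\,b\,(\log(b/z)-1)$ to $\mu[\mathrm{Ent}_vf]$. If $b>Ka/4$, then $b/z\ge K/5$. All other pairs contribute nonnegatively, so

$$\sum_v\mu[\mathrm{Ent}_vf]\ge(\log K-3)\,R_{K/4}(f).$$

Using (2) and $\log K=O(d)$, we conclude that

$$C_{\rm AT}\le\frac{(1+O(1/d))L}{\log K-3}+O(L/d^2)\le\frac{L}{\log K-O(1)}\le\frac{L}{\log L-11\log d}.\qquad∎$$

*Proof of Corollary 1.3.* Here $\lambda^2\Delta\le16$, so $L=\lambda\Delta=(1-\delta)x$. The assumptions on $x$ and on the number of vertices imply the hypothesis of Theorem 1.2. The denominator there is at least $(\log L)/12$, and it is $(1+o(1))\log x$ when $\alpha=\Delta^{1/2+o(1)}$. In that case also $\log\alpha=(1+o(1))\log x$. Both graphs of Theorem 1.1 lie in the allowed size range, which gives the matching lower bounds. ∎

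*Proof of Theorem 1.4.* Replace $\Delta$ by the larger of the true maximum degree and a large constant, so that $\ell=O(\log n)$. If $\lambda<1/(2\Delta)$, path coupling [8] gives $T_{\rm mix}=O(n\log n)$.

Otherwise take $\sigma=M(d^4+\ell)$, for a large constant $M=M(\delta)$. Let $S_t$ be the chain started from any configuration, with law $\nu_t$. Put $k_t=D_{\rm KL}(\nu_t\|\mu)$ and $w_t=\nu_t[V_\sigma]$. We claim that

$$w_{t+n}\le w_t/e+O(d^3/\sigma)(k_t+1).\tag{12}$$

Condition on $S_t$. Each step selects a uniform vertex and proposes to occupy it with probability $\lambda/(1+\lambda)$. Let $X$ be the set of vertices proposed in the next $n$ steps. The heavy vertices of $S_{t+n}$ fall into three classes.

*Vertices that were never selected.* They contribute at most $V_\sigma(S_t)/e$ in expectation.

*Selected vertices with more than $30\ell$ light neighbors in $S_t$.* All those neighbors must have been selected. By negative association [7], this has probability at most $(3/4)^{30\ell}\le e^{-8\ell}$. The expected contribution is at most $n\Delta e^{-8\ell}\le1/\sigma$.

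*All other vertices.* For $s\ge\sigma$, those in $B_s$ form an independent subset of $D_s(S_t)\cap X$. By Lemma 2.5, their number is at most $4d\omega+\max_W|W\cap X|$. Each container satisfies $\mathbb Ee^{|W\cap X|}\le e^{2\lambda|W|}\le e^{16\omega}$, and there are at most $e^{6d^2\omega}$ containers. So the expected number is $O(d^2\omega)=O(d^3H(S_t)/s^2)$. Multiplying by $2s$ and summing over $s=2^i\sigma$, $i\ge0$, bounds the contribution by $O(d^3H(S_t)/\sigma)$.

Averaging over $S_t$ and using (8) proves (12).

By Theorem 2.4 and (2), there are $C_1=O(1)$ and $1\le A=O(d\sigma)$ such that

$$k_t\le An(k_t-k_{t+1})+C_1dw_t+C_1.$$

Let $\kappa_i=k_{in}$, and let $u_i$ be the average of $C_1dw_t$ over $in\le t<(i+1)n$. Since $k_t$ is nonincreasing, for $M$ large enough,

$$(A+1)\kappa_{i+1}\le A\kappa_i+u_i+C_1,\qquad u_{i+1}\le u_i/e+(\kappa_i+1)/20.$$

Thus $\Gamma_i=(A+1)\kappa_i+4u_i$ satisfies

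$$\Gamma_{i+1}\le\Gamma_i-\tfrac45\kappa_i-\tfrac32u_i+O(1)\le\Big(1-\frac1{3(A+1)}\Big)\Gamma_i+O(1).$$

As $\Gamma_0\le e^{O(\ell)}$, we reach $k_t=O(1)$ after $O(nA\ell)$ steps.

At that time the density is bounded by a constant, apart from a part of mass at most $1/16$. The kernel $P$ is positive semidefinite, and it has gap $\Omega(1/n)$ by (3) with $j=0$. So a further $O(n)$ steps bring the total-variation distance below $1/4$. The total is $O(nd\ell(d^4+\ell))$. ∎

**Remaining questions.** We do not know whether Theorem 1.2 holds without the restriction on $n$. For $\alpha=\Delta^\beta$ with $1/2<\beta<1$, our bounds on $C^*$ differ by a factor of at most $2+o(1)$. Is $K_{k,\Delta}$ asymptotically extremal there as well?

## A Removing the additive term

**Lemma A.1.** With the parameters of the proof of Theorem 1.2, inequality (11) implies that every $f\ge0$ satisfies

$$\mathrm{Ent}f\le(1+O(1/d))\,L\,R_{K/4}(f)+O(L/d^2)\,\mathcal E(\sqrt f).$$

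*Proof.* Normalize $\mu[f]=1$ and put $g=\sqrt f$. By (3),

$$\mu[(g-1)^2]\le2\,\mathrm{Var}\,g\lesssim\mathcal E(g).$$

For $r\in\{2,4,\dots,2^{\lceil d^3\rceil}\}$, set $h=(g-r)_+$. Then $\mathcal E(h)\le\mathcal E(g)$, $\mu[h^2]\le1$, and $\mu[h^2]\lesssim\mathcal E(g)$.

Write $\mathrm{Ent}f=\mu[f\log f-f+1]$. On $\{g\le dr\}$, the integrand is $O(d^3)(g-1)^2$. On $\{g>dr\}$, it is at most $(1+O(1/d))h^2\log h^2$. Since $\mu[h^2]\le1$, we also have $\mu[h^2\log_+h^2]\le\mathrm{Ent}(h^2)+\mu[h^2]$. Therefore

$$\mathrm{Ent}f\le(1+O(1/d))\,\mathrm{Ent}(h^2)+O(d^3)\,\mathcal E(g).\tag{13}$$

Consider a pair $(S,v)$ counted by $R_K(h^2)$ but not by $R_{K/4}(f)$. Then

$$h(S)>\sqrt K\,h(S-v),\qquad r<g(S)\le\tfrac12\sqrt K\,g(S-v).$$

If $g(S-v)\ge2r$, then $h(S-v)\ge g(S-v)/2\ge h(S)/\sqrt K$, a contradiction. So $r<g(S)<\sqrt K\,r$. For a fixed pair, this holds for only $O(d)$ of the values of $r$. For each of them,

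$$h(S)^2\le4\big(h(S)-h(S-v)\big)^2\le4\big(g(S)-g(S-v)\big)^2.$$

Averaging over the $\lceil d^3\rceil$ choices, some $r$ satisfies

$$R_K(h^2)\le R_{K/4}(f)+O(d^{-2})\,\mathcal E(g).$$

Apply (11) to this $h^2$, substitute into (13), and use $d^3\le L/d^2$. ∎
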